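\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\Nor}{\mathsf N}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Cov}{Cov}

\title{On the equilibrium of consensus based sampling\\ for small weight parameter}
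\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus based sampling (CBS) approximates a density $\pi\propto e^{-f}$ by $J$ interacting particles with weights $e^{-\beta f}$. Its mean-field limit describes the particles on bounded time intervals. We determine what the continuous-time particle system does when time tends to infinity first. The dimension $d$ is fixed, and $f$ is a positive definite quadratic plus an arbitrary bounded Lipschitz function, so that $\pi$ may be multimodal. As $\beta\to0$ and $\beta J\to\kappa\in(0,\infty]$, there are three regimes. For $\kappa\le 2d+1$ the ensemble covariance degenerates. For $2d+1<\kappa<\infty$ the system is ergodic on non-degenerate ensembles, and its stationary empirical measure converges to a random Gaussian with an explicit Gibbs law of energy $\kappa\KL(\cdot\|\pi)$. For $\kappa=\infty$ it concentrates on the global minimizers of $\KL(\cdot\|\pi)$ among Gaussians. Consequently, if this divergence has a non-global well, propagation of chaos fails to be uniform in time for every sufficiently small fixed $\beta$. In dimension one, a near-critical choice of the parameters makes CBS sample $\pi$ itself to arbitrary accuracy in the weak topology.
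\end{abstract}

\section{Introduction}
Consensus based methods move an ensemble of particles using only evaluations of a cost function $f:\R^d\to\R$. They were introduced for optimization in \cite{PTTM} and extended to sampling in \cite{CHSV}. For $\beta>0$ and a probability measure $\mu$, let $\mathcal M_\beta(\mu)$ and $\mathcal C_\beta(\mu)$ be the mean and the covariance of the probability measure proportional to $e^{-\beta f}\mu$. Consensus based sampling (CBS) is the system
\begin{equation}\label{eq:cbs}
\dd\theta^j_t=-\big(\theta^j_t-\mathcal M_\beta(\rho^J_t)\big)\dd t+\sqrt{2\lambda^{-1}\mathcal C_\beta(\rho^J_t)}\,\dd W^j_t,
\qquad \rho^J_t=\frac1J\sum_{j=1}^J\delta_{\theta^j_t},
\end{equation}
with independent Brownian motions $W^1,\dots,W^J$. Unless stated otherwise we take $\lambda=(1+\beta)^{-1}$, the value used to sample from $\pi\propto e^{-f}$. Any other $\lambda\in(0,1)$ reduces to this case, with weight parameter $\beta'=\lambda^{-1}-1$ and cost $\beta f/\beta'$.

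Ko\ss, Weissmann and Zech \cite{KWZ} and Gerber, Hoffmann and Vaes \cite{GHV} showed that, on bounded time intervals, $\rho^J_t$ converges as $J\to\infty$ to the solution of
\begin{equation}\label{eq:fpe}
\partial_t\rho=\nabla\cdot\big((x-\mathcal M_\beta(\rho))\rho+\lambda^{-1}\mathcal C_\beta(\rho)\nabla\rho\big).
\end{equation}
A sampler, however, is run with a fixed number of particles until it reaches equilibrium. The mean-field limit does not say whether a non-degenerate equilibrium exists, nor what it is. Every Dirac mass is stationary for both \eqref{eq:cbs} and \eqref{eq:fpe}. Moreover, for a multimodal target the solution of \eqref{eq:fpe} can remain forever near the mode where it started.

\subsection{A Gibbs measure on Gaussian approximations}
Let $\G$ be the set of non-degenerate Gaussians $z=\Nor(m,C)$ on $\R^d$, which we identify with the pairs $(m,C)$. Gaussian variational inference seeks to minimize
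\begin{equation}\label{eq:U}
U(z):=\KL(z\|\pi)=\int f\,\dd z-\frac12\log\det C+\text{const}
\end{equation}
over $\G$. We write $\G_*$ for the set of global minimizers. For non-convex $f$ there may be many other local minimizers. We show that for small $\beta$ the equilibrium of \eqref{eq:cbs} is governed by the measure
\begin{equation}\label{eq:gibbs}
\nu_\kappa(\dd m\,\dd C):=e^{-\kappa U(m,C)}(\det C)^{-d-3/2}\,\dd m\,\dd C,\qquad \kappa=\beta J,
\end{equation}
where $\dd C$ is Lebesgue measure on symmetric matrices. The ensemble takes a Gaussian shape in a time of order one. On the time scale $1/\beta$, its mean and covariance then follow a Langevin diffusion for $U$ at temperature $1/\kappa$. The noise in this diffusion is the finite-ensemble error that \eqref{eq:fpe} discards, and it decides which Gaussian is selected in the long run.

\subsection{Related Work}
It is shown in \cite{CHSV} that all steady states of \eqref{eq:fpe} are Gaussian, possibly degenerate. That paper proves mean-field convergence for Gaussian targets. In dimension one, for convex costs and large $\beta$, it also constructs a steady state near the Laplace approximation. The mean-field limit is proved in \cite{KWZ} by compactness, assuming a lower bound on the weighted covariance, and in \cite{GHV} by coupling, with a rate. To treat non-Gaussian targets, CBS has been modified by Metropolization \cite{SWZ} and by localization \cite{BRW,BBPNS}. We leave the dynamics unchanged.

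For consensus based optimization, uniform-in-time propagation of chaos is established in \cite{GHKV,BEZ}, and a variant with fixed noise is analyzed for long times in \cite{BDP}. Ergodicity of affine invariant ensemble Langevin dynamics is proved in \cite{GNR,TC}, using $\log\det C$ and $C^{-1}$ to control the covariance. We use both quantities as well. Those dynamics preserve $\pi^{\otimes J}$ by construction, whereas we have no formula for an invariant law of \eqref{eq:cbs} to start from.

The zero-noise version of our limiting diffusion is an affine invariant Gaussian gradient flow of the kind studied in \cite{CHHRS}. A different consensus method for variational inference, whose particles are themselves Gaussians, appears in \cite{BC}. A measure like \eqref{eq:gibbs}, with the Jeffreys prior as reference measure, was proposed in \cite{LBHP} to interpolate between sampling and variational inference. In population genetics, stationary laws whose exponent is population size times selection strength go back to Wright and Lande \cite{Wright,Lande}. Slow diffusion of a particle system along a manifold of steady states is known for plane rotators \cite{BGP}. Our treatment of $\kappa=\infty$ adapts the approach of Freidlin and Wentzell to invariant measures \cite[Ch.~6]{FW}. To our knowledge, the equilibrium of \eqref{eq:cbs} has not previously been described for non-convex costs.

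\subsection{Our contribution}
All results are for fixed $d$ and for costs that are a positive definite quadratic plus a bounded Lipschitz function. We first prove ergodicity on non-degenerate ensembles when $\beta J\ge\kappa_0>2d+1$ and $\beta$ is small (Theorem~\ref{thm:ergodic}). We then identify the equilibrium as $\beta\to0$ and show that the constant $2d+1$ is sharp in this limit (Theorem~\ref{thm:main}). No upper bound on $J$ is needed, so the results apply to $J\to\infty$ at small fixed $\beta$. In that regime the particles find nearly optimal Gaussian approximations from every non-degenerate initial ensemble, even when \eqref{eq:fpe} is trapped (Corollary~\ref{cor:global}). For $d=1$, the restriction to Gaussian approximations disappears near the threshold (Corollary~\ref{cor:exact}). We give no bound on the time needed to reach equilibrium.

\paragraph{Structure} Section~\ref{sec:erg} treats ergodicity and Section~\ref{sec:limit} identifies the equilibrium. Both sections state the results and explain the arguments. Complete proofs are in Appendices~\ref{app:erg} and~\ref{app:limit}, and Appendix~\ref{app:known} states the classical theorems that we use.

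\paragraph{Notation} For $x=(x_1,\dots,x_J)\in(\R^d)^J$, we write $\rho^J$ for the empirical measure, $\av\cdot$ for the average over $j$, and $m,C$ for the mean and covariance of $\rho^J$. The state space is $\X_J:=\{x:C\succ0\}$. On it we set
\begin{gather*}
y_j=x_j-m,\qquad \xi_j=C^{-1/2}y_j,\qquad r_j=\frac{e^{-\beta f(x_j)}}{\av{e^{-\beta f}}},\qquad D=\av{(r-1)\log r},\\
M=\mathcal M_\beta(\rho^J),\qquad C_\beta=\mathcal C_\beta(\rho^J),\qquad B=(1+\beta)C_\beta,\qquad K=C^{-1/2}C_\beta C^{-1/2}.
\end{gather*}
The empirical measure of the $\xi_j$ is $\hat\rho^J$. The space $\mathcal P_2$ of probability measures with finite second moment carries the Wasserstein distance $W_2$, and $z(\mu)$ is the Gaussian with the same mean and covariance as $\mu$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $|v|_B^2=v^\top Bv$, and $\smin$ for the smallest eigenvalue. Positive constants $c$ may change from line to line.

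\section{Ergodicity of the Particle System}\label{sec:erg}
The following assumption is in force throughout the paper.

\begin{assumption}\label{asp}
We have $f(x)=\frac12(x-x_0)^\top H(x-x_0)+g(x)$, where $x_0\in\R^d$, $H\succ0$, and $g$ is bounded and Lipschitz.
\end{assumption}

The function $g$ need not be small. For example, $\pi$ may be the posterior for a Gaussian prior and any bounded Lipschitz log-likelihood.

\begin{lemma}\label{lem:wp}
Let $J\ge d+2$ and $\theta_0\in\X_J$. Then \eqref{eq:cbs} has a unique strong solution, and it stays in $\X_J$ for all time. There are independent standard Brownian motions $w$ in $\R^d$ and $\mathbf W$ in $\R^{d\times d}$ such that
\begin{equation}\label{eq:mC}
\begin{aligned}
\dd m&=(M-m)\,\dd t+\sqrt{2/J}\,\sqrt B\,\dd w,\\
\dd C&=2\big((1-1/J)B-C\big)\dd t+\sqrt{2/J}\,\big(\sqrt B\,\dd\mathbf W\sqrt C+\sqrt C\,\dd\mathbf W^\top\sqrt B\big).
\end{aligned}
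\end{equation}
\end{lemma}

Since no invariant law is available yet, we estimate time averages. For measurable $\phi\ge0$ and $E\subset\X_J$, let
\[
\A[\phi]:=\limsup_{t\to\infty}\frac1t\int_0^t\E\,\phi(\theta_s)\,\dd s,\qquad \A(E):=\A[\one_E].
\]
In the next three lemmas we fix $\kappa_0>0$, assume $\beta J\ge\kappa_0$, and take $\beta$ small. Constants depend only on $f$, $d$ and $\kappa_0$. The symbol $o(\cdot)$ refers to $\beta\to0$, uniformly in $J\ge\kappa_0/\beta$ and in $\theta_0\in\X_J$.

\begin{lemma}\label{lem:weights}
We have $\A[D]\le c\beta^2$ and $\A(\min_jr_j<J^{-1/4})=o(\beta)$.
\end{lemma}

The second bound says that the noise is rarely switched off in any direction. The noise then makes the standardized ensemble Gaussian.

\begin{lemma}\label{lem:shape}
For all measurable $E\subset\X_J$ and all fixed $\eps>0$ and $R\ge1$,
\begin{enumerate}
\item[(a)] $\A[(\Tr K-d)^+]\le c\beta$, and $\A[(1-\smin(K))^+\one_E]\le c\beta\,\A(E)^{1/2}+o(\beta)$ uniformly in $E$;
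\item[(b)] $\A\big(W_4(\hat\rho^J,\Nor(0,\Id))>\eps\big)=o(1)$;
\item[(c)] $\A(\Tr C+|m|_C^2>R)\le cR^{-1/2}+o(1)$.
\end{enumerate}
\end{lemma}

It remains to keep the covariance away from degeneracy. If $K=\Id$, the drift of $\log(C^{-1})_{ii}$ equals $2-2(1+\beta)(1-(2d+1)/J)$. For small $\beta$ this changes sign near $\beta J=2d+1$. The restoring drift is only of order $\beta$, which is why exceptional events have to be controlled up to $o(\beta)$.

\begin{lemma}\label{lem:nocollapse}
If $\kappa_0>2d+1$, then $\A(\Tr C^{-1}>de^{2R})\le c/R+o(1)$ for each $R\ge1$.
\end{lemma}

\begin{theorem}\label{thm:ergodic}
Let Assumption~\ref{asp} hold and let $\kappa_0>2d+1$. There is $\beta_0>0$ such that, for all $\beta\le\beta_0$ and $J\ge\kappa_0/\beta$, the system \eqref{eq:cbs} has a unique invariant probability measure $\Pi_{\beta,J}$ on $\X_J$. For every $\theta_0\in\X_J$, the law of $\theta_t$ converges to $\Pi_{\beta,J}$ in total variation.
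\end{theorem}

\section{Long-Time Limit}\label{sec:limit}
Our main result describes the equilibrium for every positive limit of $\beta J$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold, let $\beta_n\to0$, and let $\kappa_n:=\beta_nJ_n\to\kappa\in(0,\infty]$. If $\kappa>2d+1$, write $\Pi_n=\Pi_{\beta_n,J_n}$, which exists for large $n$.
\begin{enumerate}
\item[(i)] If $\kappa\le2d+1$, then $\A(\smin(C)\ge\eta)\to0$ as $n\to\infty$, for every $\eta>0$ and all initial ensembles in $\X_{J_n}$.
\item[(ii)] If $2d+1<\kappa<\infty$, then the law of $\rho^{J_n}$ under $\Pi_n$ converges weakly, as a measure on $\mathcal P_2$, to $\nu_\kappa/\nu_\kappa(\G)$.
\item[(iii)] If $\kappa=\infty$, then $W_2(\rho^{J_n},\G_*)\to0$ in $\Pi_n$-probability. Moreover, for every $z\in\G$,
\begin{equation}\label{eq:ldp}
\lim_{\eps\to0}\limsup_{n\to\infty}\frac1{\kappa_n}\log\Pi_n\big(W_2(\rho^{J_n},z)<\eps\big)=-\big(U(z)-\min U\big),
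\end{equation}
and the same holds with $\liminf$ in place of $\limsup$.
\end{enumerate}
\end{theorem}

For example, if $\pi=\Nor(0,\Id)$, then in the limit (ii) the mean has law $\Nor(0,\kappa^{-1}\Id)$, and $\kappa C$ is an independent Wishart matrix with $\kappa-d-2$ degrees of freedom. Part (iii) has the following consequences at fixed $\beta$.

\begin{corollary}\label{cor:global}
Let Assumption~\ref{asp} hold.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there are $\beta_1,\kappa_1>0$ such that, for all $\beta\le\beta_1$, $J\ge\kappa_1/\beta$ and $\theta_0\in\X_J$,
\[
\lim_{t\to\infty}\Prob\big(W_2(\rho^J_t,\G_*)>\eps\big)\le\eps .
\]
\item[(b)] Suppose that $U$ has a non-global well, that is, a compact set $\Omega\subset\G\setminus\G_*$ containing a point $\rho_0$ with $U(\rho_0)<\min_{\partial\Omega}U$. Let $\rho_t$ solve \eqref{eq:fpe} with initial datum $\rho_0$, and let $\theta_0\sim\rho_0^{\otimes J}$. For every sufficiently small fixed $\beta$, we have $\rho_t\in\Omega$ for all $t\ge0$, and
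\[
\liminf_{J\to\infty}\,\liminf_{t\to\infty}\,\E\,W_2(\rho^J_t,\rho_t)\ge\tfrac12W_2(\Omega,\G_*)>0 .
\]
\end{enumerate}
\end{corollary}

Such a well exists for $f=f_0/\vartheta$ with $\vartheta>0$ small, whenever $f_0$ satisfies Assumption~\ref{asp}, is $C^2$, and has a non-global local minimizer with positive definite Hessian. We check this after the proof of the corollary.

\begin{corollary}\label{cor:exact}
Let $d=1$ and let Assumption~\ref{asp} hold. Run \eqref{eq:cbs} with $\beta=1/J$ and $\lambda=(1+\kappa/J)^{-1}$, from any $\theta_0\in\X_J$. Then, in the weak topology,
\[
\lim_{\kappa\downarrow3}\,\lim_{J\to\infty}\,\lim_{t\to\infty}\operatorname{Law}(\theta^1_t)=\pi .
\]
\end{corollary}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item We introduce a diffusion on $\G$ that is reversible with respect to $\nu_\kappa$ (Lemma~\ref{lem:diffusion}).
\item On the time scale $1/\beta$, the particle system follows this diffusion, up to events that are negligible even at the exponential scale $\kappa$ (Lemma~\ref{lem:relax} and Proposition~\ref{prop:coupling}).
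\item For finite $\kappa$, limits of invariant laws are invariant for the diffusion (Proposition~\ref{prop:finite}).
\item For $\kappa=\infty$, invariance in the limit does not distinguish between critical points of $U$. We find their weights by balancing rare transitions between them (Proposition~\ref{prop:ldp}).
\end{enumerate}

\subsection{The limiting diffusion}
We give $\G$ the Riemannian metric
\[
\|(\dot m,\dot C)\|^2=\dot m^\top C^{-1}\dot m+\tfrac14\Tr\big((C^{-1}\dot C)^2\big),
\qquad\text{so that}\qquad \grad\phi=\big(C\nabla_m\phi,\;4C(\nabla_C\phi)C\big).
\]
For $0<\kappa<\infty$, consider
\begin{equation}\label{eq:limit}
\begin{aligned}
\dd m&=-C\nabla_mU\,\dd s+\sqrt{2/\kappa}\,\sqrt C\,\dd w,\\
\dd C&=-\big(4C(\nabla_CU)C+2\kappa^{-1}C\big)\dd s+\sqrt{2/\kappa}\,\sqrt C\,(\dd\mathbf W+\dd\mathbf W^\top)\sqrt C .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:diffusion}
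The function $U$ is real analytic. Its sublevel sets and its set of critical points are compact in $\G$. The diffusion \eqref{eq:limit} stays in $\G$ for all time and is reversible with respect to $\nu_\kappa$. The measure $\nu_\kappa$ is finite if and only if $\kappa>2d+1$.
\end{lemma}

\subsection{Approximation on the slow time scale}
\begin{lemma}\label{lem:relax}
Let $\Omega\subset\G$ be compact, let $T,\eps,\kappa_0>0$, and let $\tau$ be the exit time of $z(\rho^J_t)$ from $\Omega$. There are $t_0,c>0$ such that, for small $\beta$, all $J\ge\kappa_0/\beta$ and all $\theta_0\in\X_J$,
\[
\Prob\big(W_2(\rho^J_t,z(\rho^J_t))\ge\eps\ \text{ for some }t\in[t_0,T/\beta]\text{ with }t<\tau\big)\le e^{-cJ}.
\]
\end{lemma}

Since $J/\kappa=1/\beta$, this bound is negligible at the exponential scale $\kappa$ as $\beta\to0$.

\begin{proposition}\label{prop:coupling}
Let $\beta_n\to0$ and $\inf_n\kappa_n>0$. Take deterministic initial ensembles with $\rho^{J_n}_0\to\rho_0$ in $\mathcal P_2$, where $\rho_0$ has non-degenerate covariance. Set $Z^n_s:=z(\rho^{J_n}_{s/\beta_n})$. On the same probability spaces there are solutions $\bar Z^n$ of \eqref{eq:limit}, with parameter $\kappa_n$ and $\bar Z^n_0=z(\rho_0)$, such that for all $T,\eta>0$,
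\[
\lim_{n\to\infty}\frac1{\kappa_n}\log\Prob\Big(\sup_{s\le T}|Z^n_s-\bar Z^n_s|\ge\eta\Big)=-\infty .
\]
\end{proposition}

For bounded $\kappa_n$ this is convergence in probability. For $\kappa_n\to\infty$ it is exponential equivalence.

\subsection{Identification of the limit}
\begin{proposition}\label{prop:finite}
Let $\beta_n\to0$ and $\kappa_n\to\kappa\in(0,\infty)$, and let $\Pi_n$ be invariant probability measures of \eqref{eq:cbs} on $\X_{J_n}$. Then every vague limit point on $\G$ of the laws of $z(\rho^{J_n})$ under $\Pi_n$ is invariant for \eqref{eq:limit}.
\end{proposition}

\begin{proposition}\label{prop:ldp}
If $\beta_n\to0$ and $\kappa_n\to\infty$, then \eqref{eq:ldp} holds, both with $\limsup$ and with $\liminf$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Whenever an invariant probability measure $\Pi_n$ on $\X_{J_n}$ exists, Theorem~\ref{thm:elliptic} gives $\A(E)=\Pi_n(E)$. We have $W_2(\rho^J,z(\rho^J))\le(\Tr C)^{1/2}W_2(\hat\rho^J,\Nor(0,\Id))$. Hence Lemma~\ref{lem:shape} yields
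\begin{equation}\label{eq:gauss}
W_2(\rho^{J_n},z(\rho^{J_n}))\to0\quad\text{in $\Pi_n$-probability}.
\end{equation}
If $\kappa>2d+1$, the laws of $z(\rho^{J_n})$ under $\Pi_n$ are tight on $\G$, by Lemmas~\ref{lem:shape}(c) and~\ref{lem:nocollapse}.

(i) The measure $\nu_\kappa$ is infinite and invariant. By Theorem~\ref{thm:elliptic}, the diffusion \eqref{eq:limit} therefore has no non-zero finite invariant measure. Let $\Omega\subset\G$ be compact. Along those $n$ for which $\Pi_n$ exists, Proposition~\ref{prop:finite} gives $\A(z(\rho^{J_n})\in\Omega)\to0$. For the other $n$ this time average is zero, by Theorem~\ref{thm:elliptic}. Take $\Omega=\{\smin(C)\ge\eta,\ \Tr C+|m|_C^2\le R\}$, use Lemma~\ref{lem:shape}(c), and let $R\to\infty$.

(ii) By tightness and Proposition~\ref{prop:finite}, every limit point of the laws of $z(\rho^{J_n})$ is an invariant probability measure of \eqref{eq:limit}. The only such measure is $\nu_\kappa/\nu_\kappa(\G)$. Now use \eqref{eq:gauss}.

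(iii) Proposition~\ref{prop:ldp} gives \eqref{eq:ldp}. Thus every compact subset of $\G\setminus\G_*$ is covered by finitely many open balls in $\mathcal P_2$ whose $\Pi_n$-probabilities tend to zero. Tightness and \eqref{eq:gauss} then give the concentration on $\G_*$.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{asp} and for small $\beta$, the product $\beta J$ determines the equilibrium of CBS. Above the threshold $2d+1$ it acts as an inverse temperature for Gaussian variational inference, and the finite system selects global minimizers that its mean-field limit can miss. Our results do not cover large $\beta$, more general tails of $f$, or time discretization. Quantitative values of $\beta_0$ and bounds on the mixing time also remain open.

\begin{thebibliography}{99}
\bibitem{BEZ} E.~Bayraktar, I.~Ekren and H.~Zhou. Uniform-in-time weak propagation of chaos for consensus-based optimization. Preprint, 2025.
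\bibitem{BGP} L.~Bertini, G.~Giacomin and C.~Poquet. Synchronization and random long time dynamics for mean-field plane rotators. \emph{Probab. Theory Related Fields}, 160:593--653, 2014.
\bibitem{BDP} P.~Bianchi, R.-A.~Dragomir and V.~Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907.
\bibitem{BM} E.~Bierstone and P.~D.~Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.
\bibitem{BC} G.~Borghi and J.~A.~Carrillo. Variational inference via Gaussian interacting particles in the Bures--Wasserstein geometry. arXiv:2601.00632.
\bibitem{BBPNS} A.~Bouillon, A.~Bodard, P.~Patrinos, D.~Nuyens and G.~Samaey. A localized consensus-based sampling algorithm. arXiv:2505.24861.
\bibitem{BRW} L.~Bungert, T.~Roith and P.~Wacker. Polarized consensus-based dynamics for optimization and sampling. arXiv:2211.05238.
\bibitem{CHSV} J.~A.~Carrillo, F.~Hoffmann, A.~M.~Stuart and U.~Vaes. Consensus based sampling. arXiv:2106.02519.
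\bibitem{CHHRS} Y.~Chen, D.~Z.~Huang, J.~Huang, S.~Reich and A.~M.~Stuart. Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance. arXiv:2302.11024.
\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem{FW} M.~I.~Freidlin and A.~D.~Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
\bibitem{GNR} A.~Garbuno-Inigo, N.~N\"usken and S.~Reich. Affine invariant interacting Langevin dynamics for Bayesian inference. arXiv:1912.02859.
\bibitem{GHKV} N.~J.~Gerber, F.~Hoffmann, D.~Kim and U.~Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. Preprint, 2025.
\bibitem{GHV} N.~J.~Gerber, F.~Hoffmann and U.~Vaes. Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373.
\bibitem{Kh} R.~Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, 2nd edition, 2012.
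\bibitem{KWZ} M.~Ko\ss, S.~Weissmann and J.~Zech. On the mean-field limit of consensus based methods. arXiv:2409.03518.
\bibitem{Lande} R.~Lande. Natural selection and random genetic drift in phenotypic evolution. \emph{Evolution}, 30:314--334, 1976.
\bibitem{LBHP} R.~D.~Lange, A.~S.~Benjamin, R.~M.~Haefner and X.~Pitkow. Interpolating between sampling and variational inference with infinite stochastic mixtures. arXiv:2110.09618.
\bibitem{MT} S.~P.~Meyn and R.~L.~Tweedie. Stability of Markovian processes II: continuous-time processes and sampled chains. \emph{Adv. in Appl. Probab.}, 25:487--517, 1993.
\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin. A consensus-based model for global optimization and its mean-field limit. arXiv:1604.05648.
\bibitem{Pinsky} R.~G.~Pinsky. \emph{Positive Harmonic Functions and Diffusion}. Cambridge University Press, 1995.
\bibitem{SWZ} B.~Sprungk, S.~Weissmann and J.~Zech. Metropolis-adjusted interacting particle sampling. arXiv:2312.13889.
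\bibitem{TC} H.~Y.~Tan and Y.~Chen. Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326.
\bibitem{Wright} S.~Wright. The distribution of gene frequencies in populations. \emph{Proc. Natl. Acad. Sci. USA}, 23:307--320, 1937.
\end{thebibliography}

\appendix
\section{Proofs of Section~\ref{sec:erg}}\label{app:erg}
The law of \eqref{eq:cbs} is equivariant under invertible affine changes of variables. These change $\nu_\kappa$ by a constant factor and $W_2$ by a bounded factor. Adding a constant to $f$ has no effect. We therefore assume in both appendices that
\[
f=q+g,\qquad q(x)=\tfrac12|x|^2,\qquad g\ge0 .
\]
The generator of \eqref{eq:cbs} and its carr\'e du champ are
\[
\LL\Psi=\sum_j(M-x_j)\cdot\nabla_j\Psi+\sum_j\Tr(B\nabla_j^2\Psi),\qquad \Gamma(\Psi)=\sum_j|\sqrt B\,\nabla_j\Psi|^2 .
\]
Thus $\LL\psi(\Psi)=\psi'(\Psi)\LL\Psi+\psi''(\Psi)\Gamma(\Psi)$, and the martingale part of $\Psi(\theta_t)$ has quadratic variation $2\int\Gamma(\Psi)\,\dd t$. For a unit vector $v$,
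\begin{equation}\label{eq:Kvar}
v^\top Kv=\min_{b\in\R}\av{r\,(v\cdot\xi-b)^2},\qquad\text{so}\qquad (\min_jr_j)\,\Id\preceq K\preceq(\max_jr_j)\,\Id .
\end{equation}

\subsection{Proofs of preliminary results}
\begin{proof}[Proof of Lemma~\ref{lem:wp}]
By \eqref{eq:Kvar}, $B\succ0$ on $\X_J$, so the coefficients are locally Lipschitz there. A unique strong solution exists until it leaves every compact subset of $\X_J$. It\^o's formula gives \eqref{eq:mC} with
\[
\dd w=J^{-1/2}\sum_j\dd W^j,\qquad \dd\mathbf W=J^{-1/2}\sum_j\dd W^j\xi_j^\top .
\]
These are independent Brownian motions by L\'evy's theorem, since $\av\xi=0$ and $\av{\xi\xi^\top}=\Id$.

Put $\dd S=C^{-1/2}(\dd C)C^{-1/2}$ and $\hat K=(1+\beta)K$. The drift of $S$ is $2((1-1/J)\hat K-\Id)$, and for unit $v$,
\[
(\dd S)^2=\tfrac2J\big((d+2)\hat K+(\Tr\hat K)\Id\big)\dd t,\qquad (v^\top\dd S\,v)^2=\tfrac8J\,v^\top\hat Kv\,\dd t .
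\]
Fix $i\le d$, let $\ell=\log(C^{-1})_{ii}$, and let $v$ be the normalized $i$th column of $C^{-1/2}$. Then
\[
\dd\log\det C=\Tr\big(\dd S-\tfrac12(\dd S)^2\big),\qquad
\dd\ell=-v^\top\dd S\,v+v^\top(\dd S)^2v-\tfrac12(v^\top\dd S\,v)^2 .
\]
Therefore
\begin{align}
\LL\log\det C&=-2d+2\big(1-\tfrac{d+2}J\big)\Tr\hat K,\label{eq:logdet}\\
\LL\ell&=2-2\big(1-\tfrac{d+1}J\big)v^\top\hat Kv+\tfrac2J\Tr\hat K,\qquad \Gamma(\ell)=\tfrac4J\,v^\top\hat Kv.\label{eq:ell}
\end{align}
The function $\Psi=|m|^2+\Tr C-\log\det C\ge|m|^2+\frac12\Tr C$ has compact sublevel sets in $\X_J$. Since $r_j\le J$, we have $\Tr C_\beta+|M-m|^2\le J\Tr C$. With \eqref{eq:logdet} and $J\ge d+2$, this gives $\LL\Psi\le c_{\beta,J}(1+\Psi)$. Khasminskii's test \cite[Thm.~3.5]{Kh}, applied on $\X_J$, shows that the solution is global.
\end{proof}

The functional $\A$ is monotone and subadditive, and it satisfies the Markov and Cauchy--Schwarz inequalities. If $\Psi\in C^2(\X_J)$ is bounded below and $\phi_1,\phi_2\ge0$ are locally bounded, then
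\begin{equation}\label{eq:principle}
\LL\Psi\le\phi_2-\phi_1\quad\Longrightarrow\quad\A[\phi_1]\le\A[\phi_2].
\end{equation}
This follows from Dynkin's formula, stopped on leaving compact sets, and monotone convergence. Below we often use $1/J\le\beta/\kappa_0$.

We also record some facts about $D$. It is the sum of the two relative entropies $\av{r\log r}$ and $-\av{\log r}$. By the definition of $r$, Pinsker's inequality, and the bound $-\log r\ge1-r$,
\begin{equation}\label{eq:D}
\begin{gathered}
\av{(r-1)f}=-D/\beta,\qquad \av{|r-1|}^2\le D,\qquad \av{((1-r)^+)^2}\le D,\\
-\log r_j=\beta(f(x_j)-\av f)-\av{\log r}\le\beta(f(x_j)-\av f)+D .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For $\gamma\ne0$, let $\Phi_\gamma=\gamma^{-1}\log\av{e^{\gamma q}}\ge0$ and $\omega_j=e^{\gamma q(x_j)}/\sum_ie^{\gamma q(x_i)}$. Differentiation gives
\begin{equation}\label{eq:soft}
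\LL\Phi_\gamma=\sum_j\omega_j\,x_j\cdot(M-x_j)+\Tr B+\gamma\sum_j\omega_j(1-\omega_j)|x_j|_B^2 .
\end{equation}

\emph{Step 1: the soft minimum.} Take $\gamma=-\beta$. Let $\tilde M,\tilde C$ be the mean and covariance for the weights $\omega_j$, and set
\[
\varsigma=\sum_j\omega_j(1-\omega_j),\qquad G=\sum_j\omega_j(1-\omega_j)|x_j|^2_{\tilde C}.
\]
Then
\begin{equation}\label{eq:G}
\begin{gathered}
G=\tfrac12\sum_{i\ne j}\omega_i\omega_j\big(|x_i|^2_{\tilde C}+|x_j|^2_{\tilde C}\big)\ge\tfrac14\sum_{i,j}\omega_i\omega_j|x_i-x_j|^2_{\tilde C}=\tfrac12\Tr\tilde C^2,\\
\varsigma|\tilde M|^2_{\tilde C}\le2G+2\Tr\tilde C^2\le6G .
\end{gathered}
\end{equation}
Since $g$ is bounded, the ratios $h_j=r_j/(J\omega_j)$ lie in $[e^{-c\beta},e^{c\beta}]$. Hence $e^{-c\beta}\tilde C\preceq B\preceq e^{c\beta}\tilde C$. Also, the $\omega$-variance of $h$ is $\frac12\sum_{i\ne j}\omega_i\omega_j(h_i-h_j)^2\le c\beta^2\varsigma$. The vector $M-\tilde M$ is the $\omega$-covariance of $x$ and $h$, so
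\begin{equation}\label{eq:MM}
|\tilde M\cdot(M-\tilde M)|\le c\beta\sqrt\varsigma\,|\tilde M|_{\tilde C}\le c\beta\sqrt G,\qquad |M-\tilde M|^2\le c\Tr\tilde C\le c\sqrt G .
\end{equation}
The first sum in \eqref{eq:soft} equals $\tilde M\cdot(M-\tilde M)-\Tr\tilde C$, and $\Tr B-\Tr\tilde C\le c\beta\sqrt G$. For small $\beta$ we obtain
\[
\LL\Phi_{-\beta}\le\beta(c\sqrt G-G/2)\le\beta(c-G/4).
\]
Moreover, $\LL\Tr C\le2\Tr B-2\Tr C$. By \eqref{eq:principle} and \eqref{eq:G},
\begin{equation}\label{eq:step1}
\A[G+(\Tr B)^2+\Tr C]\le c .
\end{equation}

\emph{Step 2: the entropy of the weights.} We have $2\av{rq}=|M|^2+\Tr C_\beta$ and $2\av q=|m|^2+\Tr C$. By \eqref{eq:mC} and \eqref{eq:D},
\begin{align*}
\LL\big(|m|^2+\tfrac12\Tr C\big)&=2\av{(r-1)q}-|M-m|^2+(1+1/J)\Tr B-\Tr C_\beta\\
&\le-2D/\beta+2\|g\|_\infty\sqrt D-|M-m|^2+c\beta\Tr B\\
&\le-D/\beta-|M-m|^2+c\beta(1+\Tr B).
\end{align*}
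Thus
\begin{equation}\label{eq:step2}
\A[D]\le c\beta^2,\qquad \A[|M-m|^2]\le c\beta .
\end{equation}

\emph{Step 3: the radius of the ensemble.} Let $a=\log J$, which is at least $2$ for small $\beta$. Set $N=(\sum_j|y_j|^{2a})^{1/a}\ge\max_j|y_j|^2$. H\"older's inequality and $J^{1/a}=e$ give
\[
\LL N^a\le-2aN^a+4ea^2(\Tr B)N^{a-1}.
\]
As $t\mapsto t^{2/a}$ is increasing and concave,
\[
\LL N^2\le-4N^2+8ea(\Tr B)N\le-2N^2+ca^2(\Tr B)^2 .
\]
By \eqref{eq:step1} and Cauchy--Schwarz, $\A[N\Tr B]\le c\log J$.

\emph{Step 4: the soft maximum.} Take $\gamma=8\beta$ in \eqref{eq:soft}. Since $\av{rf}\le\av f$,
\[
x_j\cdot(M-x_j)\le q(M)-q(x_j),\qquad q(M)\le\av{rq}\le\av q+\|g\|_\infty .
\]
Convexity of $\gamma\mapsto\log\av{e^{\gamma q}}$ gives $\sum_j\omega_jq(x_j)\ge\Phi_\gamma\ge\av q$. Hence
\begin{equation}\label{eq:softmax}
\LL\Phi_\gamma\le-(\Phi_\gamma-\av q)+c+\Tr B+8\beta\max_j|x_j|_B^2 .
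\end{equation}
To bound the last term, note that $|x_j-M|^2\le4N$. Furthermore, $|M|^2_{C_\beta}$ is the variance, for the weights $r_j/J$, of
\[
M\cdot x=f(x)-g(x)-\tfrac12|x-M|^2+q(M).
\]
The variances of the first three terms are at most $\beta^{-2}\av{r\log^2r}$, $\|g\|_\infty^2$ and $N\Tr B$. For $0<r\le J$ we have $r\log^2r\le(1+\log J)(r-1)\log r$. Therefore
\[
\max_j|x_j|_B^2\le c\big(1+N\Tr B+\beta^{-2}D\log J\big).
\]
Steps 2 and 3 and \eqref{eq:softmax} now give $\A[\Phi_\gamma-\av q]\le c(1+\beta\log J)$.

Finally, $q(x_j)\le\Phi_\gamma+\gamma^{-1}\log J$, so \eqref{eq:D} yields
\[
-\log r_j\le\tfrac18\log J+\beta(\Phi_\gamma-\av q)+c\beta+D .
\]
By Markov's inequality, $\A(\min_jr_j<J^{-1/4})\le c\beta/\log J+c\beta^2=o(\beta)$.
\end{proof}

To measure the distance from a Gaussian shape, we use Hermite moments. For a measure $\mu$ with all exponential moments, mean $m$ and covariance $C\succ0$, define symmetric tensors $\eta_k(\mu)$ by
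\[
\int e^{v\cdot(x-m)-|v|_C^2/2}\,\dd\mu(x)=\sum_{k\ge0}\frac1{k!}\,\eta_k(\mu)\cdot v^{\otimes k}.
\]
For even $p\ge4$, set
\[
\Delta_p(\mu)=\sum_{k=3}^p\eta_k\cdot(C^{-1})^{\otimes k}\eta_k,\qquad S_p=\log\big(1+\Delta_p(\rho^J)\big).
\]

\begin{lemma}\label{lem:hermite}
For $\beta\le1$ there is $c_p$, depending only on $p$ and $d$, such that
\[
\LL S_p\le-6\smin(K)(1-e^{-S_p})+c_pJ^{-2/p}\Tr K,\qquad \Gamma(S_p)\le c_pJ^{-2/p}\Tr K .
\]
\end{lemma}
\begin{proof}
The function $\Delta_p$ is invariant under invertible affine maps. The first-order part of $\LL$ is tangent to the orbits of these maps, so it annihilates $\Delta_p$. At a given configuration we may also change variables so that $x_j=\xi_j$ and $B=(1+\beta)K$.

Write $\Delta_p=\Theta((\av{\phi_\alpha})_\alpha)$, where the $\phi_\alpha$ are the monomials of degrees $1,\dots,p$. The chain rule gives
\begin{align*}
\LL\Delta_p&=\sum_\alpha\partial_\alpha\Theta\,\av{\Tr(B\nabla^2\phi_\alpha)}+\frac1J\sum_{\alpha,\alpha'}\partial_\alpha\partial_{\alpha'}\Theta\,\av{\nabla\phi_\alpha\cdot B\nabla\phi_{\alpha'}},\\
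\Gamma(\Delta_p)&=\frac1J\sum_{\alpha,\alpha'}\partial_\alpha\Theta\,\partial_{\alpha'}\Theta\,\av{\nabla\phi_\alpha\cdot B\nabla\phi_{\alpha'}}.
\end{align*}
The first sum is the derivative of $\Delta_p(\rho^J*\Nor(0,2tB))$ at $t=0$. Gaussian convolution leaves each $\eta_k$ unchanged and replaces $C=\Id$ by $\Id+2tB$. This sum is therefore
\[
-\sum_{k=3}^p2k\,\eta_k\cdot(B\otimes\Id^{\otimes(k-1)})\eta_k\le-6\smin(K)\Delta_p .
\]

Call a monomial low if its degree is at most two, and high otherwise. Put $\Lambda=1+\Delta_p$. Monomials are linear combinations of Hermite polynomials, so every high moment is $O(\Lambda^{1/2})$. The function $\Theta$ is a polynomial of degree two in the high moments, with coefficients smooth in the low ones. Its derivatives of order at most two are thus $O(\Lambda^{1-i/2})$, where $i$ counts the differentiations in high variables. As $p$ is even,
\[
\av{|\xi|^{2p-2}}\le\big(J\av{|\xi|^p}\big)^{1-2/p}\av{|\xi|^p}\le c_pJ^{1-2/p}\Lambda .
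\]
So $\av{|\nabla\phi_\alpha|^2}$ is $O(1)$ for low monomials and $O(J^{1-2/p}\Lambda)$ for high ones. By Cauchy--Schwarz, the second term of $\LL\Delta_p$ is at most $c_pJ^{-2/p}\Lambda\Tr K$, and $\Gamma(\Delta_p)\le c_pJ^{-2/p}\Lambda^2\Tr K$. The claim follows from $\LL S_p\le\Lambda^{-1}\LL\Delta_p$ and $\Gamma(S_p)=\Lambda^{-2}\Gamma(\Delta_p)$.
\end{proof}

In the next two proofs, $\psi$ is a fixed $C^2$ function with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[1,\infty)$, and $0\le\psi''\le2$.

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
(a) Let $v$ be a unit vector and $u=v\cdot\xi$. Since $(u-b)^2\le(1+u^2)(1+b^2)$,
\[
\av{r(u-b)^2}\ge(1+b^2)\big(1-\av{(1-r)^+(1+u^2)}\big).
\]
Together with \eqref{eq:Kvar}, \eqref{eq:D} and $K\succeq0$, this gives
\begin{equation}\label{eq:Klower}
1-\smin(K)\le\min\Big\{1,\sqrt{D\,(3+\av{|\xi|^4})}\Big\}.
\end{equation}
Next apply \eqref{eq:principle} to $\delta\Tr C-\log\det C$, which is bounded below for each $\delta>0$. Using \eqref{eq:logdet}, $\hat K\succeq K$ and \eqref{eq:step1}, and letting $\delta\to0$, we get
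\[
\A[(\Tr K-d)^+]\le\A[(d-\Tr K)^+]+c/J .
\]
Let $a_k=\A(S_4\ge k)$ for $k=0,\dots,5$. On $\{S_4<5\}$ we have $\av{|\xi|^4}\le c$. So \eqref{eq:Klower} and Lemma~\ref{lem:weights} imply
\begin{equation}\label{eq:trK}
\A[(\Tr K-d)^+]\le c\beta+d\,a_k,\qquad\text{hence}\qquad \A[\Tr K\,\one_{S_4\ge k}]\le c(\beta+a_k).
\end{equation}
By Lemma~\ref{lem:hermite},
\[
\LL\psi(S_4-k)\le-3\smin(K)\one_{S_4\ge k+1}+cJ^{-1/2}\Tr K\,\one_{S_4\ge k}.
\]
By Lemma~\ref{lem:weights} and \eqref{eq:Kvar}, $\A(\smin(K)<J^{-1/4})=o(\beta)$. Consequently
\[
a_{k+1}\le o(\beta)+J^{1/4}\A[\smin(K)\one_{S_4\ge k+1}]\le o(\beta)+cJ^{-1/4}(\beta+a_k).
\]
Five iterations, starting from $a_0\le1$, give $a_5\le o(\beta)+cJ^{-5/4}=o(\beta)$. The first claim now follows from \eqref{eq:trK}. The second follows from $(1-\smin(K))^+\le c\sqrt D+\one_{S_4\ge5}$ and Cauchy--Schwarz.

(b) Part (a) gives $\A(\smin(K)<1/2)\le c\beta$. With Lemma~\ref{lem:hermite}, it also gives $\A[\smin(K)(1-e^{-S_p})]\le c_pJ^{-2/p}$. Thus $\A(\Delta_p>1/p)=o(1)$ for each even $p\ge4$. For $p$ large enough, $\Delta_p\le1/p$ implies $W_4(\hat\rho^J,\Nor(0,\Id))\le\eps$. Indeed, if standardized measures $\mu_p$ satisfy $\Delta_p(\mu_p)\le1/p$, then all their moments converge to the Gaussian ones, so they converge in $W_4$.

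(c) The event $\{D\le1/16,\ \smin(K)\ge1/2\}$ has a complement with time average $o(1)$. On this event $r_j/J\le1/J+\av{|r-1|}\le1/J+1/4$. In the notation of Step 1 above, it follows for small $\beta$ that $\max_j\omega_j\le1/2$, so $\varsigma\ge1/2$, and that $C\preceq4\tilde C$. By \eqref{eq:G} and \eqref{eq:MM},
\[
\Tr C+|m|_C^2\le\Tr C+2|\tilde M|_C^2+2|\tilde M-m|^2\Tr C\le c\big(1+G+\Tr C+|M-m|^2\big)^2 .
\]
Now use \eqref{eq:step1}, \eqref{eq:step2} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nocollapse}]
Let $\ell$ and $v$ be as in \eqref{eq:ell}, and put $b_0=1-(2d+1)/\kappa_0>0$. For small $\beta$,
\[
\LL\ell\le-b_0\beta+4(1-v^\top Kv)^++\tfrac4J(\Tr K-d)^+ .
\]
Apply \eqref{eq:principle} to $R\psi(\ell/R-1)$ and use Lemma~\ref{lem:shape}(a). This gives
\begin{equation}\label{eq:elltail}
b_0\beta\,\A(\ell\ge2R)\le4\,\A[(1-v^\top Kv)^+\one_{\ell\ge R}]+c\beta^2+c\beta/R .
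\end{equation}
We estimate the first term on the right. By \eqref{eq:D}, $r\ge1+\log r\ge1-D-\beta(f-\av f)$. Insert this in \eqref{eq:Kvar} and minimize over $b$. With $u=v\cdot\xi$, we find on $\{D\le1/2\}$ that
\begin{equation}\label{eq:Kfine}
1-v^\top Kv\le D+\beta\av{f\,(u^2-1)}+2\beta^2\av{fu}^2 .
\end{equation}
For $A\ge1$ and $0<\eps\le1$, consider the event
\[
E=\big\{D\le A\beta^2,\ \ \Tr C+|m|_C^2\le A,\ \ W_4(\hat\rho^J,\Nor(0,\Id))\le\eps\big\}.
\]
In \eqref{eq:Kfine} we may replace $f$ by $\hat f(\xi)=f(m+\sqrt C\xi)-f(m)$, since $\av u=\av{u^2-1}=0$. On $E$ we have $|\nabla\hat f(\xi)|\le c_A(1+|\xi|)$. Hence $|\av{fu}|\le c_A$, and $\av{f\,(u^2-1)}$ is within $c_A\eps$ of the corresponding expectation for $\zeta\sim\Nor(0,\Id)$. Gaussian integration by parts gives
\[
\E\big[\hat f(\zeta)((v\cdot\zeta)^2-1)\big]=\E\big[(v\cdot\zeta)\,\sqrt Cv\cdot\nabla f(m+\sqrt C\zeta)\big]\le|\sqrt Cv|^2+\operatorname{Lip}(g)|\sqrt Cv| .
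\]
By the choice of $v$, we have $|\sqrt Cv|=e^{-\ell/2}$. On $E^c$ we use Lemma~\ref{lem:shape}(a), noting that $\A(E^c)\le cA^{-1/2}+o(1)$. Altogether,
\[
\beta^{-1}\A[(1-v^\top Kv)^+\one_{\ell\ge R}]\le ce^{-R/2}+c_A\eps+cA^{-1/4}+o(1).
\]
Let $\beta\to0$, then $\eps\to0$, then $A\to\infty$. By \eqref{eq:elltail}, $\A(\ell\ge2R)\le c/R+o(1)$. A union bound over $i\le d$ finishes the proof.
\end{proof}

\subsection{Proof of the main result}
\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
For $J\ge d+2$ the open set $\X_J$ is connected, because its complement is an algebraic set of codimension $J-d\ge2$. By Lemma~\ref{lem:wp} and \eqref{eq:Kvar}, Theorem~\ref{thm:elliptic} applies on $\X_J$. The set
\[
\{\Tr C+|m|_C^2\le R,\ \Tr C^{-1}\le de^{2R}\}
\]
is compact in $\X_J$. For large $R$ and small $\beta$, its complement has time average at most $1/2$, by Lemmas~\ref{lem:shape}(c) and~\ref{lem:nocollapse}. This excludes the first alternative in Theorem~\ref{thm:elliptic}.
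\end{proof}

\section{Proofs of Section~\ref{sec:limit}}\label{app:limit}
\begin{proof}[Proof of Lemma~\ref{lem:diffusion}]
Up to a constant, $U=U_0+\bar g$, where
\[
U_0=\tfrac12(|m|^2+\Tr C-\log\det C),\qquad \bar g(z)=\int g\,\dd z .
\]
The function $\bar g$ is bounded. It is real analytic, because the Gaussian density extends holomorphically in $(m,C)$ with a locally uniform integrable bound. So $U$ is analytic with compact sublevel sets. Moreover, $\nu_\kappa$ is finite exactly when
\[
\int_{C\succ0}e^{-\kappa\Tr C/2}(\det C)^{(\kappa-2d-3)/2}\,\dd C<\infty .
\]
This Wishart integral converges if and only if the exponent exceeds $-1$, that is, $\kappa>2d+1$.

Differentiating the Gaussian density gives, with $y=x-m$,
\begin{equation}\label{eq:gradU}
\grad U(z)=\big(\Cov_z(y,f),\ 2\Cov_z(yy^\top,f)-2C\big).
\end{equation}
The same computation shows that $\|\grad\bar g\|\le c\|g\|_\infty$. At a critical point, $m=-\int\nabla g\,\dd z$, so $|m|\le\operatorname{Lip}(g)$. Gaussian integration by parts along an eigenvector of $C$ shows that its eigenvalue $\sigma^2$ satisfies $|\sigma^2-1|\le\operatorname{Lip}(g)\,\sigma$. Hence the critical set is compact.

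We claim that the generator of \eqref{eq:limit} is
\[
\bar\LL\phi=\frac1{\kappa\,n_\kappa}\operatorname{div}(n_\kappa\grad\phi),
\]
where $n_\kappa$ is the density in \eqref{eq:gibbs} and $\operatorname{div}$ is the Euclidean divergence. The second-order terms agree, so it suffices to compare the two operators on linear functions. For functions of $m$ they agree directly. For $\phi=\Tr(SC)$ with $S$ symmetric, the field $\grad\phi=(0,4CSC)$ has divergence $4(d+1)\Tr(SC)$. The derivative of $\log\det C$ along this field is $4\Tr(SC)$. Since $4(d+1)-4(d+3/2)=-2$, we obtain the drift in \eqref{eq:limit}. Thus $\bar\LL$ is symmetric in $L^2(\nu_\kappa)$.

Next, writing $(\cdot,\cdot)$ for the Riemannian inner product,
\[
\bar\LL U_0=-(\grad U,\grad U_0)+d(d+2)/\kappa .
\]
For $\kappa\ge\kappa_0>0$, it follows that
\[
\bar\LL e^{\kappa U_0/2}=\tfrac\kappa2e^{\kappa U_0/2}\big(\bar\LL U_0+\tfrac12\|\grad U_0\|^2\big)\le c\kappa\,e^{\kappa U_0/2}.
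\]
Hence the solution $\bar Z$ started at $z$ satisfies
\begin{equation}\label{eq:exit}
\Prob\Big(\sup_{s\le T}U_0(\bar Z_s)\ge R\Big)\le\exp\big(\kappa(U_0(z)/2+cT-R/2)\big).
\end{equation}
This excludes explosion. The process killed on leaving a smooth relatively compact domain is $\nu_\kappa$-symmetric, and exhausting $\G$ by such domains gives reversibility.
\end{proof}

In the next two proofs, constants may depend on a compact set $\Omega\subset\G$, and all estimates are for configurations with $z(\rho^J)\in\Omega$. For these, $f\ge0$ and $\av f\le c$. Jensen's inequality gives $r_j\le e^{c\beta}$, and therefore $\Tr B\le c$.

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
For $k\in\R^d$, let
\[
\varphi(k)=\av{e^{\mathrm ik\cdot x}}-e^{\mathrm ik\cdot m-|k|_C^2/2},\qquad \varpi(k)=|k|^{-d-1}e^{-|k|^2},\qquad \Xi=\int|\varphi|^2\varpi\,\dd k .
\]
We have $|\varphi(k)|\le\min\{2,c|k|^2\}$, so $\Xi\le c$. Apply $\LL$ to the first term of $\varphi$ directly, and to the second through \eqref{eq:mC}. This gives
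\[
\LL\varphi=\big(\mathrm ik\cdot M-|k|_B^2-k\cdot\nabla_k\big)\varphi+O\Big(\frac{|k|^2+|k|^4}J\Big),\qquad \Gamma(\varphi)\le c\,\frac{|k|^2+|k|^4}J .
\]
Hence $\LL|\varphi|^2\le-k\cdot\nabla_k|\varphi|^2+c(|k|^2+|k|^4)/J$. Since $\operatorname{div}(k\varpi)=-(1+2|k|^2)\varpi$, integration by parts and Cauchy--Schwarz yield
\[
\LL\Xi\le-\Xi+c/J,\qquad \Gamma(\Xi)\le4\,\Xi\int\Gamma(\varphi)\varpi\,\dd k\le c/J .
\]
Let $Q$ be the martingale part of $\Xi_{t\wedge\tau}$. For $t<\tau$,
\[
\Xi_t\le ce^{-t}+c/J+\int_0^te^{-(t-s)}\,\dd Q_s .
\]
Fix $\delta>0$. By the exponential martingale inequality, outside an event of probability $2(1+T/\beta)e^{-\delta^2J/c}$ we have $|Q_t-Q_i|\le\delta$ for all integers $0\le i\le T/\beta$ and all $t\in[i,i+1]$. Integration by parts then bounds the stochastic integral by $c\delta$. As $1/\beta\le J/\kappa_0$, the exceptional probability is exponentially small in $J$.

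It remains to see that $\Xi$ small implies $W_2(\rho^J,z(\rho^J))<\eps$, uniformly for $z(\rho^J)\in\Omega$. Suppose that $z(\mu_i)\to z\in\Omega$ and $\Xi(\mu_i)\to0$. The $\mu_i$ are tight, and by Fatou's lemma every weak limit has the characteristic function of $z$. The second moments also converge to those of $z$, so $\mu_i\to z$ in $W_2$. The lemma follows by choosing $\delta$ small and $t_0$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
We drop the index $n$. Let $\bar Z$ be driven by the Brownian motions $\sqrt\beta\,w_{s/\beta}$ and $\sqrt\beta\,\mathbf W_{s/\beta}$ from Lemma~\ref{lem:wp}. By \eqref{eq:exit}, it suffices to prove the claim up to the time when $U_0(\bar Z)$ reaches a fixed large $R$. Decreasing $\eta$, we may assume that the closed $2\eta$-neighborhood $\Omega$ of $\{U_0\le R\}$ is a compact subset of $\G$. Let $\tau$ be as in Lemma~\ref{lem:relax}.

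\emph{Step 1: outlying particles.} For $A\ge1$, set
\[
\chi(a)=\frac{\beta a^3}{1+\beta a^2/A},\qquad Y=\av{\chi(|y|^2)}.
\]
Below, $c$ does not depend on $A$. We have
\[
\tfrac12\min\{\beta a^3,Aa\}\le\chi\le\min\{\beta a^3,Aa\},\qquad \chi\le a\chi'\le3\chi,\qquad a^2\chi''\le6\chi .
\]
It follows that
\[
\LL Y\le\av{-2\chi+c\chi/|y|^2}\le-Y+c\beta,\qquad \Gamma(Y)\le\frac cJ\av{\chi^2/|y|^2}\le\frac{cA}J\,Y .
\]
Let $Q$ be the martingale part of $Y_{t\wedge\tau}$. With probability at least $1-e^{-\alpha}$, we have $Q_t\le1+\frac\alpha2[Q]_t$ for all $t$. Choose $\alpha$ to be a small multiple of $J/A$, so that $\frac\alpha2[Q]_t\le\frac12\int_0^tY\,\dd t'$. Convergence of $\rho^J_0$ in $\mathcal P_2$ makes $|y|^2$ uniformly integrable, so $Y_0\to0$. For large $n$, outside an event of probability $e^{-J/(cA)}$, we thus have
\begin{equation}\label{eq:Y}
\sup_{t\le\tau\wedge T/\beta}Y_t+\int_0^{\tau\wedge T/\beta}Y_t\,\dd t\le c(1+T).
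\end{equation}

\emph{Step 2: expansion of the coefficients.} Write $z=z(\rho^J)$ and
\[
\mathcal E=c_A\big(\sqrt\beta+W_2(\rho^J,z)\big)+\frac1A\Big(1+\frac Y\beta\Big).
\]
We claim that, for a suitable $c_A\ge1$,
\begin{equation}\label{eq:expand}
\Big|\frac{M-m}\beta+\Cov_z(y,f)\Big|+\Big|\frac{C_\beta-C}\beta+\Cov_z(yy^\top,f)\Big|\le c\,\mathcal E .
\end{equation}
Let $f_\beta=(1-e^{-\beta f})/\beta$. Then $0\le f_\beta\le\min\{f,1/\beta\}$ and $f-f_\beta\le\beta f^2$. Let $\phi$ be a monomial in $y$ of degree at most two, so that $\av\phi=\int\phi\,\dd z$.

Split $\av{f_\beta\phi}-\int f\phi\,\dd z$ using a Lipschitz cutoff that equals one for $|y|^2\le A$ and zero for $|y|^2\ge2A$. The inner part is at most $c_A(\beta+W_2(\rho^J,z))$. The outer part of the Gaussian integral is at most $c/A$. For $|y|^2\ge A$,
\[
|f_\beta\phi|\le c\min\{|y|^4,|y|^2/\beta\}\le c\,\chi(|y|^2)/(A\beta).
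\]
Hence $|\av{f_\beta\phi}-\int f\phi\,\dd z|\le c\,\mathcal E$, and so
\[
\frac{\av{(r-1)\phi}}\beta=-\frac{\av{f_\beta\phi}-\av{f_\beta}\av\phi}{1-\beta\av{f_\beta}}=-\Cov_z(\phi,f)+O(\mathcal E).
\]
This proves the estimate for $M-m=\av{(r-1)y}$. For the covariance, we have
\[
C_\beta-C=\av{(r-1)yy^\top}-(M-m)(M-m)^\top .
\]
Since $|M-m|\le c\beta\av{f_\beta^2}^{1/2}\le c\sqrt\beta$, we get $|M-m|^2/\beta\le c\sqrt\beta(1+\mathcal E)\le c\,\mathcal E$. This proves \eqref{eq:expand}.

\emph{Step 3: comparison.} Write \eqref{eq:limit} as $\dd\bar Z=b(\bar Z)\,\dd s+\kappa^{-1/2}\sigma(\bar Z)\,\dd\mathbf B$. The coefficients are Lipschitz on $\Omega$, uniformly in $n$. In the time $s=\beta t$, the drift of $C$ in \eqref{eq:mC} is $2(C_\beta-C)/\beta+2(1-(1+\beta)/\kappa)C_\beta$. Also $|\sqrt B-\sqrt C|\le c|B-C|$ on $\Omega$, see for instance \cite[Appendix~B]{KWZ}. By \eqref{eq:gradU} and \eqref{eq:expand}, for $s<\beta\tau$,
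\[
\dd Z=(b(Z)+\mathsf e)\,\dd s+\kappa^{-1/2}(\sigma(Z)+\tilde{\mathsf e})\,\dd\mathbf B,\qquad |\mathsf e|\le c\,\mathcal E,\qquad |\tilde{\mathsf e}|\le c_A\beta+cY/A .
\]
Fix $0<\delta<\eta/2$. Choose first $A$ large, then $\eps$ small in Lemma~\ref{lem:relax}, then $n$ large. The initial interval $t\le t_0$ has length $\beta t_0\to0$ in the time $s$, and $W_2(\rho^J,z)\le c$ on it. By that lemma and \eqref{eq:Y}, outside an event of probability $e^{-c_\delta J}$,
\begin{equation}\label{eq:errors}
\int_0^s|\mathsf e|\,\dd s'<\delta\quad\text{and}\quad|\tilde{\mathsf e}_s|<\delta\qquad\text{for all }s\le T\wedge\beta\tau .
\end{equation}

We finish as in \cite[Lemma~5.6.18]{DZ}. Let $\tau'$ be the first time at which $s=T$, or $U_0(\bar Z_s)=R$, or $|Z_s-\bar Z_s|=\eta$, or one of the inequalities in \eqref{eq:errors} fails. Put $u_s=Z_s-\bar Z_s-\int_0^s\mathsf e\,\dd s'$. Before $\tau'$, the drift of $u$ is at most $c(\delta+|u|)$ and its diffusion coefficient is at most $c\kappa^{-1/2}(\delta+|u|)$. As $\kappa$ is bounded below, the drift of $(\delta^2+|u|^2)^\kappa$ is at most $c\kappa(\delta^2+|u|^2)^\kappa$, with $c$ independent of $\delta$. For large $n$ we have $|u_0|\le\delta$. Gr\"onwall's and Markov's inequalities give
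\[
\Prob(|u_{\tau'}|\ge\eta/2)\le\big(8e^{cT}\delta^2/\eta^2\big)^\kappa .
\]
If \eqref{eq:errors} holds and $|Z-\bar Z|$ reaches $\eta$ by time $T$, before $U_0(\bar Z)$ reaches $R$, then $|u_{\tau'}|\ge\eta/2$. Since $J/\kappa\to\infty$ and $\delta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\nu$ be the vague limit along a subsequence, and let $P_s$ be the semigroup of \eqref{eq:limit}. By Lemma~\ref{lem:shape}, there are $\eps_n\to0$ with $\Pi_n(W_2(\rho^{J_n},z(\rho^{J_n}))>\eps_n)\to0$. Take $\phi,\zeta\in C_c(\G)$ with $\phi\ge0$ and $0\le\zeta\le1$.

The solution of \eqref{eq:limit} depends continuously in law on its initial point and on $\kappa$. So Proposition~\ref{prop:coupling} gives $\E_{x_n}\phi(Z^n_s)\to P_s\phi(z)$ whenever the empirical measures of $x_n$ converge to $z\in\G$. By compactness, $\E_x\phi(Z^n_s)-P_s\phi(Z^n_0)\to0$ uniformly over initial states with $Z_0^n\in\operatorname{supp}\zeta$ and $W_2(\rho^{J_n}_0,Z^n_0)\le\eps_n$. By stationarity,
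\[
\int\phi\,\dd\nu=\lim_n\E_{\Pi_n}\phi(Z^n_s)\ge\lim_n\E_{\Pi_n}\big[\zeta(Z^n_0)\phi(Z^n_s)\big]=\int\zeta\,P_s\phi\,\dd\nu .
\]
Letting $\zeta\uparrow1$ gives $\nu\ge\nu P_s$. Both measures have the same finite mass, so they are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ldp}]
Let $\Prob_n$ be the law of the stationary particle system. Write $\mu_s=\rho^{J_n}_{s/\beta_n}$ and $Z_s=z(\mu_s)$. For $E\subset\G$, let $E^\eps$ be the open $\eps$-neighborhood of $E$ in $\mathcal P_2$.

Every subsequence has a further subsequence along which $\kappa_n^{-1}\log\Prob_n(\mu_0\in O)$ converges in $[-\infty,0]$ for each $O$ in a countable base of $\mathcal P_2$. Along it,
\[
V(z):=-\lim_{\eps\to0}\limsup_n\frac1{\kappa_n}\log\Prob_n(\mu_0\in\{z\}^\eps)\in[0,\infty]
\]
is unchanged if $\limsup$ is replaced by $\liminf$. It suffices to show that $V=U-\min U$ along any such subsequence.

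\emph{Step 1: path estimates.} For an absolutely continuous path $\gamma:[0,T]\to\G$, let
\begin{equation}\label{eq:action}
I(\gamma)=\frac14\int_0^T\|\dot\gamma+\grad U\|^2\,\dd s=\frac14\int_0^T\big(\|\dot\gamma\|^2+\|\grad U\|^2\big)\dd s+\frac{U(\gamma_T)-U(\gamma_0)}2,
\end{equation}
and let $I=\infty$ for other paths. If $\check\gamma$ denotes the reversed path, then
\begin{equation}\label{eq:reverse}
U(\gamma_0)+I(\gamma)=U(\gamma_T)+I(\check\gamma),\qquad\text{hence}\qquad\max_sU(\gamma_s)\le U(\gamma_0)+I(\gamma).
\end{equation}
The functional $I$ is lower semicontinuous. By \eqref{eq:action} and \eqref{eq:reverse}, the paths with $I\le R$ that start in a given compact set form a compact set.

Suppose that deterministic initial empirical measures converge to $z\in\G$. Theorem~\ref{thm:fw}, localized by \eqref{eq:exit}, gives a large deviation principle for $\bar Z^n$ in $C([0,T];\G)$, with speed $\kappa_n$ and rate $I$ on paths starting at $z$. By Proposition~\ref{prop:coupling}, $Z$ satisfies the same principle. This is true for every such sequence of initial states and along every subsequence. So, for a given set of paths, each of the two bounds holds with an arbitrarily small loss in the exponent, uniformly over initial states in a small ball around $z$, for large $n$.

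Combining this with the Markov property and the definition of $V$ gives two estimates. For every path $\gamma$ and every $\eps>0$,
\begin{equation}\label{eq:lower}
\liminf_n\frac1{\kappa_n}\log\Prob_n\big(\mu_0\in\{\gamma_0\}^\eps,\ \mu_T\in\{\gamma_T\}^\eps\big)\ge-V(\gamma_0)-I(\gamma).
\end{equation}
Here we use a thin tube around $\gamma$, and Lemma~\ref{lem:relax} to pass from $Z_T$ to $\mu_T$. For compact $E\subset\G$ and closed $F\subset C([0,T];\G)$, a finite cover of $E$ by small balls gives
\begin{equation}\label{eq:upper}
\lim_{\eps\to0}\limsup_n\frac1{\kappa_n}\log\Prob_n(\mu_0\in E^\eps,\ Z\in F)\le-\inf\{V(\gamma_0)+I(\gamma):\gamma\in F,\ \gamma_0\in E\}.
\end{equation}

\emph{Step 2: regularity of $V$.} By Lemmas~\ref{lem:shape} and~\ref{lem:nocollapse}, there is a compact $E\subset\G$ with $\liminf_n\Prob_n(\mu_0\in E^\eps)\ge1/2$ for all $\eps>0$. So \eqref{eq:upper} gives $\inf V=0$. Stationarity and \eqref{eq:lower} give
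\begin{equation}\label{eq:Vsub}
V(\gamma_T)\le V(\gamma_0)+I(\gamma).
\end{equation}
Applied to straight segments at unit speed, this shows that $V$ is finite and locally Lipschitz.

Let $\mathcal S$ be the critical set of $U$. By Lemma~\ref{lem:diffusion} and Theorem~\ref{thm:strat}, it is a finite union of connected submanifolds. A smooth path in one of them, traversed in time $T$, has action $O(1/T)$. By \eqref{eq:Vsub}, $V$ is constant on each of these submanifolds, and so is $U$. Thus the continuous function $h=V-U$ takes finitely many values on $\mathcal S$.

\emph{Step 3: a cut.} Suppose that $h$ is not constant. Since $\G$ is connected, there are $a<b$ in $h(\G)$ with $[a,b]\cap h(\mathcal S)=\emptyset$. Choose a compact $\Omega\subset\G$, containing $\mathcal S$ in its interior, so large that
\[
E_-=\Omega\cap\{h\le a\}\quad\text{and}\quad E_+=\Omega\cap\{h\ge b\}
\]
are non-empty. The interior $O$ of $E_-\cup E_+$ contains $\mathcal S$.

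Let $H_-$ be the infimum of $V(\gamma_0)+I(\gamma)$ over paths of positive integer duration from $E_-$ to $E_+$. Define $H_+$ in the same way for paths from $E_+$ to $E_-$. Both are finite. By \eqref{eq:reverse},
\[
V(\gamma_0)+I(\gamma)=h(\gamma_0)-h(\gamma_T)+V(\gamma_T)+I(\check\gamma),
\]
and therefore
\begin{equation}\label{eq:gap}
H_+\ge H_-+b-a .
\end{equation}

\emph{Step 4: balance of transitions.} Let $\eps$ be so small that $E_-^\eps$ and $E_+^\eps$ are disjoint. Let $p_-$ be the probability that $\mu_0\in E_-^\eps$ and that the first visit of $(\mu_k)_{k=1,2,\dots}$ to $E_-^\eps\cup E_+^\eps$ exists and lies in $E_+^\eps$. Define $p_+$ with the two sets exchanged. The two kinds of transition alternate along every trajectory. So the numbers of each kind that start before time $L$ differ by at most one. Taking expectations, dividing by $L$ and letting $L\to\infty$, we get
\begin{equation}\label{eq:balance}
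p_-=p_+ .
\end{equation}
For every integer $N\ge1$ we have $\Prob_n(\mu_0\in E_-^\eps,\ \mu_N\in E_+^\eps)\le Np_-$. By \eqref{eq:lower}, for each $\eps$,
\begin{equation}\label{eq:pminus}
\liminf_n\kappa_n^{-1}\log p_-\ge-H_- .
\end{equation}

To bound $p_+$, let $R=\max_{E_+}U+H_+$. A path from $E_+$ that reaches $\{U\ge R\}$ has action at least $H_+$, by \eqref{eq:reverse}. Consider instead a path that stays in $\{U\le R\}$ and has $\gamma_k\notin O$. During $[k-1,k]$ it either keeps a fixed distance from $\mathcal S$ or travels a fixed distance. In both cases
\[
\int_{k-1}^k(\|\dot\gamma\|^2+\|\grad U\|^2)\,\dd s\ge c>0 .
\]
By \eqref{eq:action}, there is thus an $N$ such that every path from $E_+$ with $\gamma_1,\dots,\gamma_N\notin O$ has action at least $H_+$.

For $\eta\ge0$, let $F_\eta$ be the closed set of paths on $[0,N]$ with at least one of the following properties:
\[
\max_sU(\gamma_s)\ge R;\qquad \gamma_1,\dots,\gamma_N\notin O;\qquad \min_{1\le k\le N}\operatorname{dist}(\gamma_k,E_-)\le\eta .
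\]
Since $V\ge0$, the infimum in \eqref{eq:upper} for $E=E_+$ and $F=F_0$ is at least $H_+$. By the compactness and lower semicontinuity noted in Step 1, the infima for $F_\eta$ have a limit of at least $H_+$ as $\eta\downarrow0$.

Fix $\eta>0$, and take $\eps$ so small that $\mu\in E_-^\eps$ implies $\operatorname{dist}(z(\mu),E_-)\le\eta$. Suppose that $Z\notin F_\eta$ and that $W_2(\mu_k,Z_k)<\eps$ for $k=1,\dots,N$. Then none of $\mu_1,\dots,\mu_N$ lies in $E_-^\eps$. Also, some $Z_k$ lies in $O\setminus E_-\subset E_+$, so $\mu_k\in E_+^\eps$. Hence the event defining $p_+$ does not occur. Lemma~\ref{lem:relax}, applied to $\{U\le R\}$, gives
\[
p_+\le\Prob_n(\mu_0\in E_+^\eps,\ Z\in F_\eta)+e^{-c_\eps J_n}.
\]
By \eqref{eq:upper}, and then letting $\eta\downarrow0$, we obtain $\limsup_{\eps\to0}\limsup_n\kappa_n^{-1}\log p_+\le-H_+$. With \eqref{eq:balance} and \eqref{eq:pminus} this gives $H_+\le H_-$, contradicting \eqref{eq:gap}. So $h$ is constant, and $\inf V=0$ forces $V=U-\min U$.
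\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
(a) By Theorem~\ref{thm:ergodic}, the limit equals $\Pi_{\beta,J}(W_2(\rho^J,\G_*)>\eps)$. If the claim failed, this probability would exceed $\eps$ along a sequence with $\beta_n\to0$ and $\beta_nJ_n\to\infty$. That contradicts Theorem~\ref{thm:main}(iii).

(b) The mean-field dynamics are well posed by \cite[Thm.~2.4]{GHV}. By \cite[Lemma~2.2]{CHSV}, the solution stays Gaussian, and its parameters satisfy
\[
\dot m=\mathcal M_\beta(\rho_t)-m,\qquad \dot C=2(1+\beta)\mathcal C_\beta(\rho_t)-2C .
\]
By Taylor expansion in $\beta$ and \eqref{eq:gradU}, the right-hand side is $-\beta\grad U+O(\beta^2)$, uniformly on $\Omega$. By Sard's theorem, $U$ has a regular value $a$ strictly between $U(\rho_0)$ and $\min_{\partial\Omega}U$. For small $\beta$ we have $\dd U/\dd t<0$ on the compact set $\Omega\cap\{U=a\}$. So $\rho_t$ never reaches the level $a$ and stays in $\Omega$. The initial ensemble lies in $\X_J$ almost surely. By (a), the double limit is at least $(1-\eps)(W_2(\Omega,\G_*)-\eps)$ for small $\beta$. Choose $\eps$ small.
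\end{proof}

We now check the example that follows Corollary~\ref{cor:global}. Let $x_1$ be the non-global local minimizer of $f_0$, and put $\varrho=|m-x_1|^2+\Tr C$. By Taylor expansion, there are $c>0$ and $0<\delta\le1$ with $\int f_0\,\dd z\ge f_0(x_1)+c\varrho$ for $\varrho\le\delta$. Up to a constant, $\vartheta U$ equals $\tilde U=\int f_0\,\dd z-\frac\vartheta2\log\det C$, and $\tilde U\ge f_0(x_1)+c\varrho$ on the same set. Take
\[
\Omega=\{\varrho\le\delta,\ \tilde U\le f_0(x_1)+c\delta/2\},\qquad \rho_0=\Nor(x_1,\vartheta\Id).
\]
Then $\Omega$ is compact, and $\tilde U=f_0(x_1)+c\delta/2$ on $\partial\Omega$. For every $x$ we have $\tilde U(x,\vartheta\Id)\to f_0(x)$ as $\vartheta\to0$. Using this at $x_1$ and at a global minimizer of $f_0$ shows that $\Omega$ is a non-global well for small $\vartheta$.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The system is \eqref{eq:cbs} with cost $f/\kappa$, weight parameter $\beta'=\kappa/J$ and $\lambda=(1+\beta')^{-1}$. Theorems~\ref{thm:ergodic} and~\ref{thm:main}(ii) apply for $\kappa>3$. The invariant law is unique, hence exchangeable, so its first marginal is the expectation of $\rho^J$. Put $\alpha=(\kappa-3)/2$, and for bounded continuous $\phi$ set
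\[
\Phi_\phi(C)=\int_\R\Big(\int\phi\,\dd\Nor(m,C)\Big)\exp\Big(-\int f\,\dd\Nor(m,C)\Big)\dd m .
\]
Then
\[
\lim_{J\to\infty}\lim_{t\to\infty}\E\,\phi(\theta^1_t)=\frac{\alpha\int_0^\infty\Phi_\phi(C)\,C^{\alpha-1}\,\dd C}{\alpha\int_0^\infty\Phi_1(C)\,C^{\alpha-1}\,\dd C}.
\]
The function $\Phi_\phi$ is continuous on $[0,\infty)$ and decays exponentially. As $\alpha\downarrow0$, the ratio therefore tends to $\Phi_\phi(0)/\Phi_1(0)=\int\phi\,\dd\pi$.
\end{proof}

\section{Additional results used in the proof}\label{app:known}
\begin{theorem}[{see \cite[Ch.~4]{Kh}, \cite[Ch.~4]{Pinsky}, \cite{MT}}]\label{thm:elliptic}
Consider a non-explosive diffusion on a connected open subset of Euclidean space, with locally Lipschitz coefficients and an everywhere positive definite diffusion matrix. Exactly one of the following holds.
\begin{enumerate}
\item There is no invariant probability measure. From every initial point, the expected fraction of $[0,t]$ spent in any compact set tends to zero as $t\to\infty$.
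\item There is a unique invariant probability measure. The transition laws converge to it in total variation from every initial point, and every invariant Radon measure is a multiple of it.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Ch.~5, \S3]{FW}, \cite[Thm.~4.2.13]{DZ}}]\label{thm:fw}
Let $b_n,b,\sigma$ be bounded and Lipschitz on $\R^N$, with $b_n\to b$ uniformly and $\sigma\sigma^\top$ uniformly positive definite. Let $\kappa_n\to\infty$. The solutions of $\dd X=b_n(X)\,\dd s+\kappa_n^{-1/2}\sigma(X)\,\dd\mathbf B$, $X_0=x$, satisfy a large deviation principle in $C([0,T];\R^N)$ with speed $\kappa_n$. The good rate function is
\[
\frac12\int_0^T\big(\dot\gamma-b(\gamma)\big)^\top(\sigma\sigma^\top)^{-1}(\gamma)\big(\dot\gamma-b(\gamma)\big)\dd s
\]
for absolutely continuous $\gamma$ with $\gamma_0=x$, and $\infty$ otherwise. In any metric space, a large deviation principle with good rate function passes to every exponentially equivalent sequence.
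\end{theorem}

\begin{theorem}[{\cite[\S2]{BM}}]\label{thm:strat}
The common zero set of finitely many real analytic functions on an open subset of $\R^N$ is a locally finite union of connected analytic submanifolds.
\end{theorem}

\end{document}
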